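\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newenvironment{Proof}{\vspace*{.5ex}\par\noindent{\sc Proof.}}{\hspace*{\fill}$\Box$\par\vspace{1ex}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\ovr}[1]{\overline{#1}}
\newcommand{\ecl}{\{\}}
\newcommand{\RES}{\mbox{RES}}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}[1]{\{0,1\}^{#1}}
\newcommand{\pt}{\mathsf{p}}
\newcommand{\cthr}{\mathcal{C}}
\newcommand{\bad}{\mathcal{B}}

\title{Paraconsistency, definitions and proof length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolution without weakening confines inconsistency to a unique set of
paradoxical atoms. We ask how much of this survives when proofs are
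shortened by definitions. A classically conservative set of auxiliary
clauses is \emph{$k$-tolerant} if it preserves the paraconsistent
models of every theory with at most $k$ paradoxical atoms. Over $n$
atoms, the definitions of any extended resolution refutation can be
replaced by $k$-tolerant clauses, at the cost of a factor $O(n^k)$ in
length. This exponent is asymptotically optimal. For each $0<\eps<1$,
there are theories with polynomial extended resolution refutations for
which the following holds whenever $k_0(\eps)\le k\le n^{\eps/200}$.
Any conservative clauses permitting a refutation shorter than
$n^{(1-\eps)k}$ make all but $(k\log n)^7$ of the $n$ atoms
paradoxical, when joined with a suitable set of literals containing at
most $k$ contradictions.
\end{abstract}

\section{Introduction}
A definition is expected to do two things: to shorten arguments, and to
leave the consequences of every theory as they were. In classical
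resolution it does both. The pigeonhole principle, for instance, needs
exponentially long proofs \cite{Haken}, but has polynomial ones in
Tseitin's \emph{extended} resolution, which allows naming formulae by
new atoms \cite{Tseitin,Cook}. We show that in paraconsistent
resolution the two expectations conflict, and we measure the conflict.

Walicki and Dyrkolbotn \cite{WD}, continuing \cite{RIP}, use resolution
without weakening as a logic for inconsistent theories. Each theory has
a unique set of paradoxical atoms, those provable along with their
negations, and its models assign classical values to all the others.
Having only the rule of resolution, this logic inherits its long
proofs. The obvious improvement is to admit definitions, for which the
graph syntax of \cite{WD} is well suited: a definition is just a new
vertex with edges to old ones. A definition can, however, carry paradox
from one atom to another. One may hope to avoid this by writing
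definitions more carefully, so we allow \emph{any} auxiliary clauses
which are classically conservative, however many and of whatever form.
We call them $k$-tolerant if they change the models of no theory having
at most $k$ paradoxical atoms.

Tolerance can be obtained by brute force. For theories over $n$ atoms,
a case distinction on which $k$ atoms may be paradoxical lengthens
refutations by a factor $O(n^k)$. Our main result, Theorem~\ref{main},
says that in the worst case one cannot do substantially better. For
each $0<\eps<1$, it gives theories $\Gamma_n$ with polynomial extended
resolution refutations, whose shortest refutations with $k$-tolerant
clauses have length between
\[ n^{(1-\eps)k}\qquad\mbox{and}\qquad n^{k+O(1)}, \]
for all $k$ from a constant $k_0(\eps)$ up to $n^{\eps/200}$. Below the
first bound, tolerance fails almost completely. The auxiliary clauses,
without $\Gamma_n$, then turn some set of literals with at most $k$
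contradictions into a theory proving both $x$ and $\neg x$ for all but
$(k\log n)^7$ of the $n$ atoms. In particular, if they yield polynomial
refutations, then a \emph{constant} number of contradictions brings
back \emph{Ex Falso} for all but polylogarithmically many atoms. The
bounds are unconditional and concern finite propositional theories.

Earlier lower bounds for strengthenings of resolution restrict the
auxiliary clauses in other ways. They forbid new atoms \cite{BT,Yolcu},
or require each new atom to depend on few old ones \cite{ABRW}, or on
one side of a fixed partition. The last case is covered by monotone
interpolation \cite{Kraj,Pud}; see \cite[Section 8.4]{Shesh} for a
recent instance. Here no such restriction is made, and we know of no
earlier bound relating the power of definitions to the spread of
paradox. Interpolation handles one half of our argument. The other half
adapts ideas from lifting theorems \cite{GGKS,LMMPZ} to a situation
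with no fixed partition. Its new ingredient is that partial models of
the auxiliary clauses can be laid over one another.

Section~\ref{bac} recalls the semantics in clausal form.
Section~\ref{defs} describes how definitions interact with it, shows
that fully tolerant ones shorten no refutation, and proves the upper
bound. Section~\ref{hard} constructs the theories $\Gamma_n$, and
Section~\ref{low} proves the lower bound. Section~\ref{graphs}
transfers both bounds to digraphs.

\section{Clauses and their models}\label{bac}
A \emph{clause} is a finite set of literals, which may contain both an
atom $a$ and its negation $\ovr a$. We write $AB$ for the union of
clauses and $\ecl$ for the empty one. A \emph{theory} is a finite set
of nonempty clauses. A \emph{proof} from a theory $\Gamma$, in the
system \RES\ of \cite{WD}, is a sequence of clauses, each being a
member of $\Gamma$, an axiom $a\ovr a$, or the resolvent $AB$ of two
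earlier lines $Aa$ and $B\ovr a$. Its \emph{length} is the number of
lines, and it is a \emph{refutation} if it ends with
$\ecl$.\footnote{Weakening does not shorten refutations, so our lower
bounds hold also with the weakening rules considered in \cite{WD}.} An
atom $x$ is \emph{paradoxical} in $\Gamma$ if $\Gamma\vdash x$ and
$\Gamma\vdash\ovr x$, and \emph{healthy} otherwise. Logarithms are
binary and $[m]=\{1,\dots,m\}$.

An \emph{assignment} is a partial function from atoms to $\{0,1\}$. It
is the same thing as a 3-partition of \cite{WD}, with the unassigned
atoms forming the third part. It is an \emph{autarky} of $\Gamma$
\cite{MS} if every clause of $\Gamma$ with an assigned atom has a true
literal. This is exactly the satisfaction relation of \cite{WD}, and
the total autarkies are the classical models. The \emph{composition}
$\varphi\circ\psi$ agrees with $\varphi$ on $\dom\varphi$ and with
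$\psi$ elsewhere. The following is due to Kullmann \cite{Kull}, in a
slightly different formulation, and is proved for digraphs in
\cite{WD}.

\begin{Fact}\label{dual}
For every theory $\Gamma$,
\begin{enumerate}
\item the composition of two autarkies is an autarky;
\item an atom is healthy iff some autarky assigns it.
\end{enumerate}
\end{Fact}
\begin{Proof}
1. A clause meeting $\dom\varphi$ has a literal true under $\varphi$.
On any other clause, $\varphi\circ\psi$ agrees with $\psi$.

2. Suppose that $\varphi$ is an autarky of $\{Aa,B\ovr a\}$ and assigns
an atom of $A$, but makes no literal of $AB$ true. Then $a$ is true, so
$B\ovr a$ has an assigned atom and no true literal, which is
impossible. The same holds for $B$. Thus an autarky of $\Gamma$ is an
autarky of all provable clauses, and assigns no paradoxical atom.

Conversely, delete the literals over paradoxical atoms from all clauses
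of $\Gamma$, discarding the clauses which become empty. The remaining
ones are provable from $\Gamma$. They are consistent, as otherwise the
last step of their refutation would exhibit a further paradoxical atom.
A classical model of them, assigning just the healthy atoms, is an
autarky of $\Gamma$.
\end{Proof}

So all maximal autarkies have the same domain, the set of healthy
atoms. We call them the \emph{models} of $\Gamma$. For the theory of a
digraph, these are its models in the sense of \cite{WD}.

We also need the standard fact that refutations survive substitution.
Let $\sigma$ map atoms to literals or constants. The image $\sigma C$
of a clause, with every $0$ deleted, is \emph{trivial} if it contains
$1$ or two complementary literals.

\begin{Fact}\label{subst}
If $\Theta$ has a refutation of length $s$, and $\Theta'$ contains all
nontrivial $\sigma C$ with $C\in\Theta$, then $\Theta'$ has a
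refutation of length at most $s$.
\end{Fact}
\begin{Proof}
For each line $C$ with nontrivial image, we prove a subclause of
$\sigma C$ using at most one new line. Consider a resolvent $AB$ of
$Aa$ and $B\ovr a$. If $\sigma a$ is $0$ or lies in $\sigma(AB)$, the
line obtained for $Aa$ serves, and symmetrically for $\sigma\ovr a$.
Otherwise both premises have nontrivial images, and one of their two
lines, or the resolvent of these, serves.
\end{Proof}

\section{Semantics of definitions}\label{defs}
Fix a set $X$ of $n$ atoms. An \emph{extension} of $X$ is a theory $E$,
over $X$ and any finite set of new atoms, such that every
$\alpha\in\cube X$ extends to a classical model of $E$. A
\emph{Tseitin extension} consists of the clauses of a sequence of
definitions $z\leftrightarrow\neg y_1\land\dots\land\neg y_l$, where
$z$ is new and each $y_i$ is in $X$ or was defined earlier. Extended
resolution refutes a theory $\Gamma$ over $X$ by refuting
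$\Gamma\cup E$, for a Tseitin extension $E$.

\begin{Example}\label{ex}
Let $a$ be the liar and $b$ the false statement ``Snow is black'', so
that $\Delta=\{a,\ovr a,\ovr b\}$. Only $a$ is paradoxical. Now give
the name $z$ to ``Neither $a$ nor $b$'', adding the clauses $zab$,
$\ovr z\,\ovr a$ and $\ovr z\,\ovr b$. From $a$ we get $\ovr z$, and
resolving $zab$ with $\ovr z$ and $\ovr a$ gives $b$. The definition
has made $b$ paradoxical.
\end{Example}

An extension $E$ is \emph{$k$-tolerant} if, for every theory $\Delta$
over $X$ with at most $k$ paradoxical atoms, the models of $\Delta$ are
exactly the restrictions to $X$ of the models of $\Delta\cup E$. Like
classical conservativity, this is a property of $E$ alone. It does not
refer to the theory for whose sake $E$ was introduced.

It suffices to test tolerance on theories like that of
Example~\ref{ex}. For an assignment $\alpha$ with
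$\dom\alpha\subseteq X$, let $\Delta_\alpha$ consist of the unit
clauses true under $\alpha$, and of both $y$ and $\ovr y$ for each
$y\in X\setminus\dom\alpha$. Its autarkies over $X$ are the
restrictions of $\alpha$, so $\alpha$ is its only model. A \emph{trace}
of $E$ is the restriction to $X$ of an autarky of $E$. Traces are
closed under composition and include the empty assignment.

\begin{Fact}\label{tol}
An extension $E$ is $k$-tolerant iff every assignment to all but at
most $k$ atoms of $X$ is a trace of $E$.
\end{Fact}
\begin{Proof}
Necessity follows by taking $\Delta=\Delta_\alpha$. For sufficiency,
let $\Delta$ have at most $k$ paradoxical atoms. Each of its models is
a trace, so it extends to a model of $\Delta\cup E$, which by
maximality assigns no further atom of $X$. Hence every model of
$\Delta\cup E$ restricts to an autarky of $\Delta$ assigning all its
healthy atoms, that is, to a model of $\Delta$.
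\end{Proof}

Call $B\subseteq X$ \emph{free} for $E$ if every assignment with domain
$B$ is a trace. An extension cannot force its new atoms to combine
information from inside and outside a free set.

\begin{Lemma}\label{split}
Let $X$ be the disjoint union of $B_1,\dots,B_t$ and $A$, with each
$B_i$ free for an extension $E$. There are classical models
$\chi_\alpha\supseteq\alpha$ of $E$, for $\alpha\in\cube X$, such that
the value of each atom in $\chi_\alpha$ is a function of the
restriction of $\alpha$ to just one of these $t+1$ sets.
\end{Lemma}
\begin{Proof}
For each $\beta\in\cube{B_i}$, choose an autarky $\psi_{i,\beta}$ with
trace $\beta$, and let $\theta_i$ be the composition of all of them.
The autarky $\theta_{i,\beta}=\psi_{i,\beta}\circ\theta_i$ still has
trace $\beta$, while its domain does not depend on $\beta$. For each
$\gamma\in\cube A$, choose a classical model
$\omega_\gamma\supseteq\gamma$ of $E$. Put
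\[ \chi_\alpha=\theta_{1,\alpha|B_1}\circ\dots\circ
   \theta_{t,\alpha|B_t}\circ\omega_{\alpha|A}. \]
This is a total autarky extending $\alpha$, and each atom takes its
value from the same factor for all $\alpha$.
\end{Proof}

Extensions which are harmless for all theories are therefore useless.

\begin{Corollary}\label{useless}
If $E$ is $n$-tolerant, $\Gamma$ is a theory over $X$, and
$\Gamma\cup E$ has a refutation of length $s$, then $\Gamma$ has one of
length at most $s$.
\end{Corollary}
\begin{Proof}
All singletons are free, so by Lemma~\ref{split} the value of each atom
in $\chi_\alpha$ is given by a constant or a literal over $X$. This
substitution fixes $X$. It makes every clause of $E$ true under all
$\alpha$, hence trivial. Apply Fact~\ref{subst}.
\end{Proof}

Our lower bound assumes much less than tolerance, namely, that $k$
contradictions always leave \emph{some} $r$ atoms healthy. Which atoms
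these are may depend on the values of the others. The next lemma
removes this dependence.\footnote{Its proof is the familiar argument
that a minimally inconsistent theory has no nontrivial autarky, applied
to the negations of traces.}

\begin{Lemma}\label{free}
Let $Y\subseteq X$ and $r>0$. If every $\alpha\in\cube{X\setminus Y}$
extends a trace of $E$ assigning at least $r$ atoms, then some
$B\subseteq X\setminus Y$ with $|B|\ge r$ is free for $E$.
\end{Lemma}
\begin{Proof}
Take a minimal family $\Phi$ of traces, each assigning at least $r$
atoms and none of $Y$, such that every $\alpha\in\cube{X\setminus Y}$
extends a member of $\Phi$. Let $B$ be the union of their domains.
Given $\beta\in\cube B$, let $\varphi$ be a maximal trace contained in
$\beta$, and suppose that $V=B\setminus\dom\varphi$ is nonempty.

The members of $\Phi$ assigning no atom of $V$ form a proper subfamily,
so some $\alpha$ extends none of them. This remains so when $\alpha$ is
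changed to agree with $\beta$ on $V$. The changed $\alpha$ must then
extend some $\varphi'\in\Phi$ whose domain meets $V$. The trace
$\varphi\circ\varphi'$ is contained in $\beta$ and is larger than
$\varphi$, a contradiction. So $\beta=\varphi$ is a trace.
\end{Proof}

We close this section with the brute force construction.

\begin{Theorem}\label{upper}
Let $\Gamma$ be a theory over $X$ and $E_0$ an extension such that
$\Gamma\cup E_0$ has a refutation of length $s$. For each
$1\le k\le n$, there is a $k$-tolerant extension $E$, depending only on
$E_0$ and $k$, such that $\Gamma\cup E$ has a refutation of length at
most $5n^ks$.
\end{Theorem}
\begin{Proof}
For each $k$-element $Y\subseteq X$, take a new atom $u_Y$, and for
each $\beta\in\cube Y$, a separate copy of the new atoms of $E_0$. For
a clause $C$ not made true by $\beta$, let $C^\beta$ result from
deleting its literals over $Y$ and replacing its new atoms by their
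copies. Let $E$ consist of all clauses $C^\beta\,\ovr{u_Y}$ with
$C\in E_0$, and of the clause containing all $u_Y$.

Let $\alpha$ assign all but at most $k$ atoms of $X$, and choose a $Y$
containing the unassigned ones. Make $u_Y$ true and the other $u_{Y'}$
false. For each $\beta\in\cube Y$, evaluate its copy according to a
classical model of $E_0$ extending $\beta$ and
$\alpha|(X\setminus Y)$. Every clause of $E$ now has a true literal, so
$\alpha$ is a trace. Thus $E$ is an extension, and it is $k$-tolerant
by Fact~\ref{tol}.

Let $N_\beta$ be the clause of the $k$ literals false under $\beta$. As
in Fact~\ref{subst}, for each line $C$ of the given refutation not made
true by $\beta$, at most one new line proves from $\Gamma\cup E$ a
subclause of $C^\beta N_\beta\,\ovr{u_Y}$. This ends with a subclause
of $N_\beta\,\ovr{u_Y}$. Resolving these for all $\beta\in\cube Y$
takes at most $2^k-1$ steps and gives $\ovr{u_Y}$ or $\ecl$. Finally we
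use the clause of all $u_Y$. The length is at most
$\binom nk2^k(s+1)+1\le 5n^ks$.
\end{Proof}

\section{Hard theories}\label{hard}
From now on we fix $0<\eps<1$ and $\delta=\eps/200$. Constants, also
those hidden in $O(\cdot)$, may depend on $\eps$ but on nothing else.
Call a family of theories \emph{easy} if they have refutations of
polynomial length with Tseitin extensions of polynomial size. Extended
resolution simulates extended Frege systems \cite{CR}, so easiness can
be shown by any polynomially long propositional argument with
definitions.

The theory $\Gamma_n$ will say that one of several inconsistent
\emph{base} theories holds somewhere among its atoms. We need two kinds
of base theories and, to keep them apart from $X$, call their atoms
\emph{variables}. The first kind forces reasoning to involve almost all
variables at once.\footnote{The construction follows Beck and
Impagliazzo \cite{BI}, see also \cite{BoT}, and the measure $\mu$ is
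that of \cite{BW}. We include a proof because we need the statement for
arbitrary sets, and not only for clauses.} A set $S\subseteq\cube\kappa$
\emph{depends} on a coordinate if changing only that coordinate can
change membership in $S$.

\begin{Lemma}\label{wide}
There are constants $b,w,\kappa_0$ and an easy family of inconsistent
theories $F_\kappa$, for the multiples $\kappa\ge\kappa_0$ of $b$, with
$\kappa$ variables and at most $w$ literals per clause, such that the
following holds. Let $S_1,\dots,S_t=\cube\kappa$ be sets, each
contained in the set of assignments falsifying one clause of
$F_\kappa$, or in the union of two earlier sets. Then some $S_i$
depends on at least $(1-\eps/4)\kappa$ coordinates.
\end{Lemma}
\begin{Proof}
Put $\eta=\eps/12$ and $\theta=\eta/8$. Choose a prime $p$ with
$p^{\eta/2}\ge16$, and integers $h,b$ with
$(1-\eta)^{\theta h}\le p^{-\eta}$ and $b\ge p/\eta$. Let
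$N=\kappa/b$ be large. The \emph{weight} of a vector over
$\mathbb F_p$ is its number of nonzero entries. By averaging, every
subspace has a vector whose weight is at least half the size of the
union of all supports in that subspace.

{\bf (1)} Choose $2N$ linear forms in unknowns $\xi_1,\dots,\xi_N$ over
$\mathbb F_p$, each a sum of $h$ terms $c\xi_i$, with all
$c\in\mathbb F_p$ and $i\in[N]$ uniform and independent. Fix
multipliers $\lambda\in\mathbb F_p^{2N}$ of weight at least $\theta N$,
and consider the corresponding combination of the forms. The
probability that at least $\eta N$ unknowns occur in none of its terms
is at most $2^N(1-\eta)^{\theta Nh}\le2^Np^{-\eta N}$. The coefficients
of the occurring unknowns are uniform and independent, so at least
$\eta N$ of them vanish with probability at most $2^Np^{-\eta N}$.
There are at most $4^Np^{4\theta N}$ vectors $\lambda$ of weight at
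most $4\theta N$, and $2\cdot8^Np^{-\eta N/2}<1$. So we can fix forms
such that
\begin{equation}\label{code}
\mbox{each combination of weight in $[\theta N,4\theta N]$ has fewer
than $2\eta N$ zero coefficients.}
\end{equation}
By (\ref{code}), the linear dependencies of weight below $\theta N$ are
closed under addition. They form a subspace, so together they involve
fewer than $2\theta N$ forms. Delete these. Any at most $4\theta N$ of
the remaining forms are independent. More than $N$ forms remain, so we
can choose right sides making them an unsolvable system of equations.

Replace each $\xi_i$ by the sum of $b$ Boolean variables of its own.
Let $F_\kappa$ express each equation by clauses over its at most $w=hb$
variables. The family is easy. Indeed, take multipliers combining the
equations to $0=1$, and define the residue of the first $i$ terms of
the combination of the first $j$ equations, for all $i,j$. The relation
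between the residues for $j$ and $j+1$ is proved by induction on $i$,
each step involving boundedly many atoms.

{\bf (2)} Let $\mu(S)$ be the least number of equations having no
common solution in $S$. This measure is monotone and subadditive. It is
at most $1$ on the assignments falsifying one clause, and exceeds
$4\theta N$ on the whole cube. So the first $S=S_i$ with
$\mu(S)>2\theta N$ has $\mu(S)\le4\theta N$. Let $I$ be a set of
$\mu(S)$ equations witnessing this, and $J$ the set of coordinates on
which $S$ depends. Call an unknown \emph{loose} if at least $p-1$ of
its variables lie outside $J$. Let $\Lambda\subseteq\mathbb F_p^I$ be
the space of multipliers whose combination has coefficient zero at
every loose unknown.

For each $e\in I$, some $\gamma\in S$ satisfies $I\setminus\{e\}$. By
changing $\gamma$ outside $J$, we can give the loose unknowns arbitrary
values without leaving $S$. Hence $I$ is unsolvable once the other
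unknowns are fixed as in $\gamma$. By linear algebra, $\gamma$ violates
the combination given by some $\lambda\in\Lambda$, and then
$\lambda_e\ne0$. The supports in $\Lambda$ thus cover $I$, so some
$\lambda\in\Lambda$ has weight at least $|I|/2>\theta N$. By
(\ref{code}), fewer than $2\eta N$ unknowns are loose. Therefore
$|J|\ge(1-2\eta)N(b-p)\ge(1-3\eta)\kappa$.
\end{Proof}

The second kind is the usual conflict between a clique and a colouring.
For $m\ge16$ and $t=\lfloor\sqrt m\rfloor$, take \emph{clique}
variables $y_{ui}$ and \emph{colour} variables $z_{ic}$, where
$u\in[t]$, $i\in[m]$ and $c\in[t-1]$. The theory $H_m$ has the clauses
\[ y_{u1}\dots y_{um},\qquad \ovr{y_{ui}}\;\ovr{y_{u'i}},\qquad
   z_{i1}\dots z_{i,t-1},\qquad
   \ovr{y_{ui}}\;\ovr{y_{u'j}}\;\ovr{z_{ic}}\;\ovr{z_{jc}}
   \qquad(u\ne u',\ i\ne j). \]
The last ones are called \emph{mixed}. We split the long clauses into
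clauses of three literals in the standard way, counting the additional
variables as clique or colour variables, respectively. Then $H_m$ has
$O(m^{3/2})$ variables. The family is easy by \cite{Cook}, since the
formulae $\bigvee_i(y_{ui}\land z_{ic})$ put $t$ pigeons into $t-1$
holes. We use the following theorem of Alon and Boppana \cite{AB}, in
the form applied in \cite{Kraj}.

\begin{Fact}\label{clique}
A monotone circuit which accepts all graphs on $[m]$ containing a
$t$-clique and rejects all $(t-1)$-colourable ones, where
$t=\lfloor\sqrt m\rfloor$, has size $2^{\Omega(m^{1/4})}$.
\end{Fact}

Now let $n=q^4$ be large and $X=[q]^4$. The base theories are all
$F_\kappa$ with $\kappa\le n^\delta$ and three copies of each $H_m$
with $m\le n^{5\delta}$, on pairwise disjoint sets of variables.
Together they have at most $n^{13\delta}$ variables. We reserve the
following distinct \emph{control} atoms in $X$.
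\begin{itemize}
\item There are $\lfloor\log n\rfloor$ \emph{selectors}. Each total
assignment $\tau$ to them selects one base theory, and every base
theory is selected by some $\tau$.
\item For each variable $v$ and all $i\in[4]$, $j,e\in[q]$, there is a
\emph{pointer} $\pt^v_{i,j,e}$. It says that $v$ is placed at an atom
with $i$th coordinate $j$. The index $e$ only provides $q$ copies of
this statement.
\end{itemize}
The set $U$ of the remaining atoms has at least $n/2$ elements. Let
$N_\tau$ be the clause of the literals false under $\tau$. For each
$\tau$, selecting $F$, the theory $\Gamma_n$ contains the clauses
\begin{itemize}
\item[(a)] $N_\tau\cup\{\pt^v_{i,j,e}\mid j,e\in[q]\}$, for each
variable $v$ of $F$ and $i\in[4]$;
\item[(b)] $N_\tau\cup\{\ovr{\pt^v_{i,\pi(v)_i,e(v,i)}}\mid
v\mbox{ occurs in }C,\ i\in[4]\}\cup\pi C$, for each $C\in F$, each map
$\pi$ from the variables of $C$ to $X$, and all choices of
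$e(v,i)\in[q]$.
\end{itemize}
Note that variables may be placed also at control
atoms.\footnote{Letting a formula choose where a smaller one is placed
is a known device. It yields bounds $n^{\Omega(k)}$ for plain
resolution in \cite{ALN}, and independence of the variable order in
\cite{Seg}.}

\begin{Fact}\label{easy}
The theories $\Gamma_n$ have $n^{O(1)}$ clauses, are inconsistent and
form an easy family.
\end{Fact}
\begin{Proof}
The base theories have boundedly many literals per clause, which gives
the first claim. Argue by cases on $\tau$, selecting $F$. By (a), for
each variable $v$ of $F$ and $i\in[4]$ there is a first true pointer
$\pt^v_{i,j,e}$. These four pointers determine an atom, and we define
$v$ to be its value. This takes polynomially many definitions. For each
$C\in F$, a distinction between the polynomially many positions of the
first true pointers of its variables derives $C$ from (b). It remains
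to append the refutation of $F$.
\end{Proof}

Let $\pi$ inject the variables of a base theory $F$ into the atoms
which are neither selectors nor pointers of variables of $F$. An
assignment $\rho$ \emph{places $F$ by $\pi$} if it selects $F$, leaves
the range of $\pi$ unassigned and, for each variable $v$ of $F$ and
$i\in[4]$, makes one pointer $\pt^v_{i,\pi(v)_i,e}$ true and all other
$\pt^v_{i,j,e'}$ false. Inspecting (a) and (b), we obtain:

\begin{Fact}\label{place}
If $\rho$ places $F$ by $\pi$, then each clause of $\Gamma_n$ is true
under $\rho$, or becomes a clause of $\pi F$ when its false literals
are deleted.
\end{Fact}

\section{Short proofs explode}\label{low}
Throughout this section $n$ is sufficiently large, $E$ is an extension
of $X$, and a refutation of $\Gamma_n\cup E$ of length $s$ is fixed. If
contradictions at a set $Y$ always leave many atoms healthy,
Lemma~\ref{free} gives a large free set avoiding $Y$. We show that $s$
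is large both when the complement of one such set is large, and when
all these complements are small. The first case is settled by monotone
interpolation \cite{Kraj,Pud}.

\begin{Lemma}\label{large}
Let $1\le k\le n^\delta$ and $r=(k\log n)^7$. If $B$ is free for $E$,
and both $B$ and $X\setminus B$ have at least $r$ elements, then
$s\ge n^k$.
\end{Lemma}
\begin{Proof}
Take $m=O((k\log n)^4)$ for which the bound of Fact~\ref{clique} is at
least $n^k$. Then $m\le n^{5\delta}$, and $H_m$ has fewer than
$r/2-\log n$ variables. Its three copies have disjoint sets of
pointers, so for one copy these contain at most half of $B$ and at most
half of $X\setminus B$. We can therefore place this copy with its
clique variables in $B$ and its colour variables in $X\setminus B$. Let
$\rho$ do so, assigning all atoms outside the range of the placement.

For each $t$-element $Q\subseteq[m]$, fix values of the clique
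variables describing $Q$. For each $f:[m]\to[t-1]$, fix values of the
colour variables describing $f$. We choose them to satisfy all unmixed
clauses. Lemma~\ref{split} extends $\rho$ and these values to classical
models $\chi_{Q,f}$ of $E$, in which each atom is either \emph{left},
with value depending only on $Q$, or \emph{right}, with value depending
only on $f$.

For a line $C$, let $\mathcal L_C$ be the set of $Q$ falsifying all its
left literals, and $\mathcal R_C$ the set of $f$ falsifying all its
right literals. We build a monotone circuit with one node $g_C$ per
line. This node accepts the clique on each $Q\in\mathcal L_C$, and
rejects the graph $\{ij\mid f(i)\ne f(j)\}$ for each
$f\in\mathcal R_C$.

Let $C$ be an axiom or a member of $\Gamma_n\cup E$. If $\mathcal L_C$
or $\mathcal R_C$ is empty, a constant will do. Otherwise $C$ is false
in $\chi_{Q,f}$ for all $(Q,f)\in\mathcal L_C\times\mathcal R_C$. It is
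then in $\Gamma_n$ and, by Fact~\ref{place}, reduces to a mixed clause,
say with vertices $i,j$. All these $Q$ contain $i$ and $j$, and all
these $f$ have $f(i)=f(j)$, so we let $g_C$ be the input $ij$.

If $C$ is the resolvent of $C_1,C_2$ on a left atom, then
$\mathcal L_C\subseteq\mathcal L_{C_1}\cup\mathcal L_{C_2}$ and
$\mathcal R_C\subseteq\mathcal R_{C_1}\cap\mathcal R_{C_2}$, so we take
$g_C=g_{C_1}\lor g_{C_2}$. For a right atom, dually, we take
$g_{C_1}\land g_{C_2}$. By monotonicity, $g_{\ecl}$ is a circuit as in
Fact~\ref{clique}.
\end{Proof}

The second case needs a preliminary observation. A set
$T\subseteq\cube U$ has \emph{density} $|T|/2^{|U|}$, and it
\emph{shatters} $V\subseteq U$ if every element of $\cube V$ is the
restriction of a member of $T$. A dense set shatters most members of a
well spread family.\footnote{This is a version of the full range lemmas
of lifting theory \cite{GPW,GGKS,LMMPZ}. The passage to a spread
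subfamily, in step (3) of the proof of Lemma~\ref{small}, comes from
the same source.}

\begin{Fact}\label{shatter}
Let $T\subseteq\cube U$ have density at least $2^{-D}$, where $D\ge1$,
and let $L\ge100\kappa D$. Let $V\subseteq U$ be a random set of size
at most $\kappa$, with $\Pr[R\subseteq V]\le L^{-|R|}$ for all $R$.
Then $T$ fails to shatter $V$ with probability at most $1/4$.
\end{Fact}
\begin{Proof}
Let $f$ be the indicator function of $T$ divided by its density, with
Fourier coefficients $\hat f(R)$, $R\subseteq U$. The hypercontractive
inequality \cite[Chapter 9]{OD} states that
$\sum_R(u-1)^{|R|}\hat f(R)^2\le\|f\|_u^2$ for $1\le u\le2$. For
$u=1+1/D$ we have $\|f\|_u\le2$, so $\sum_RD^{-|R|}\hat f(R)^2\le4$.
By Cauchy--Schwarz,
\[ \mathbb E\sum_{\emptyset\ne R\subseteq V}|\hat f(R)|
 \le2\Big(\sum_{R\ne\emptyset}D^{|R|}\Pr[R\subseteq V]^2\Big)^{1/2}
 \le2\Big(\sum_{j\ge1}(\kappa D/L)^j\Big)^{1/2}<\frac14. \]
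So the sum on the left is below $1$ with probability at least $3/4$.
In that case $V$ is shattered, because each pattern on $V$ occurs in
$T$ with frequency
$2^{-|V|}\big(1+\sum_{\emptyset\ne R\subseteq V}\pm\hat f(R)\big)$.
\end{Proof}

We come to the crucial lemma. Wherever $F_\kappa$ is placed, some line
of the refutation must constrain almost all its variables. We show that
one line cannot do this for many places. If it did, an autarky
belonging to one place could be used to overwrite the values at
another, while keeping the line false.

\begin{Lemma}\label{small}
Let $F_\kappa$ be a base theory and $L=n^{8\delta}$. Suppose that each
$\kappa$-element $Y\subseteq U$ is contained in a set $A_Y\subseteq X$
such that $|A_Y|\le L/4$ and $X\setminus A_Y$ is free for $E$. Then
$s\ge\frac12n^{(1-\eps/2)\kappa}$.
\end{Lemma}
\begin{Proof}
{\bf (1)} For each $Y$, choose an assignment $\rho_Y$ to all control
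atoms, which places $F_\kappa$ onto $Y$ and makes the pointers of the
other base theories false. Use the same values of the selectors for all
$Y$. Let $P_Y$ be the set of the $4\kappa$ true pointers. Since each
pointer has $q>|A_Y|$ copies, we can arrange that
\begin{equation}\label{avoid} P_Y\cap A_Y=\emptyset. \end{equation}
A \emph{world} is a pair $(Y,\alpha)$ with $\alpha\in\cube U$. For each
world, fix an autarky $\psi_{Y,\alpha}$ of $E$ whose trace is the
restriction of $\rho_Y\cup\alpha$ to $X\setminus A_Y$. Let
$M_{Y,\alpha}$ be the set of classical models of $E$ extending both
$\psi_{Y,\alpha}$ and $\rho_Y$. For a line $C$, put
\[ S_C(Y,\alpha)=\{\chi|Y \;:\; \chi\in M_{Y,\alpha}
   \mbox{ and $\chi$ falsifies $C$}\}. \]
This set is empty for axioms and for clauses of $E$. For
$C\in\Gamma_n$, all its members falsify one clause of the placed
$F_\kappa$, by Fact~\ref{place}. For a resolvent, it is contained in
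the union of the sets of the premises. For $\ecl$, it is $\cube Y$:
given $\gamma\in\cube Y$ and a classical model
$\chi\supseteq\rho_Y\cup\gamma$ of $E$, the composition
$\psi_{Y,\alpha}\circ\chi$ lies in $M_{Y,\alpha}$ and extends $\gamma$.

Put $d=(1-\eps/4)\kappa$, and call a world \emph{wide for $C$} if
$S_C(Y,\alpha)$ depends on at least $d$ coordinates. By
Lemma~\ref{wide}, every world is wide for some line. It suffices to
show that, for each line $C$, the fraction of worlds wide for $C$ is at
most $2n^{-(1-\eps/2)\kappa}$.

{\bf (2)} Fix $C$, and let $T_Y$ be the set of $\alpha$ for which
$\psi_{Y,\alpha}$ makes no literal of $C$ true. If $(Y,\alpha)$ is
wide, then $S_C(Y,\alpha)\ne\emptyset$, so $\alpha\in T_Y$. The wide
worlds for which $T_Y$ has density below $n^{-\kappa}$ thus form a
fraction at most $n^{-\kappa}$ of all worlds. Let $\bad$ be the family
of those $Y$ which occur in a wide world and have $T_Y$ of density at
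least $n^{-\kappa}$. It remains to prove
\begin{equation}\label{few}
|\bad|\le n^{-(1-\eps/2)\kappa}\binom{|U|}{\kappa}.
\end{equation}

{\bf (3)} Assume $\bad\ne\emptyset$. For $K\subseteq X$, let
$\bad_K=\{Y\in\bad\mid K\subseteq Y\cup P_Y\}$. Choose $K$ maximal
under inclusion with $|\bad_K|\ge L^{-|K|}|\bad|$; the empty set
satisfies this inequality. Then $|K|\le5\kappa$ and, by maximality, a
uniform $Y\in\bad_K$ satisfies
\[ \Pr[R\subseteq(Y\cup P_Y)\setminus K]\le L^{-|R|}
   \quad\mbox{for all }R. \]
Choose $Y,Y'\in\bad_K$ uniformly and independently, and consider the
conditions
\begin{itemize}
\item[(i)] $(Y\setminus K)\cap A_{Y'}=\emptyset$,
\item[(ii)] $(P_{Y'}\setminus K)\cap A_Y=\emptyset$,
\item[(iii)] $T_{Y'}$ shatters $Y\setminus K$.
\end{itemize}
Each of the first two fails with probability at most $(L/4)/L=1/4$. So
does the third, by Fact~\ref{shatter} with $D=\kappa\log n$, since
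$L\ge100\kappa^2\log n$. We can thus fix $Y,Y'$ satisfying all three.
As $P_{Y'}\cap K\subseteq P_Y$, condition (ii) and (\ref{avoid}) show
that $A_Y$ meets neither $P_Y$ nor $P_{Y'}$. Hence
\begin{equation}\label{agree}
\mbox{$\rho_Y$ and $\rho_{Y'}$ agree on the control atoms in $A_Y$.}
\end{equation}

{\bf (4)} Let $(Y,\alpha)$ be wide and $J=K\cap U$, so that
$J\subseteq Y\cap Y'$ and $Y\setminus J=Y\setminus K$. We claim that
$S_C(Y,\alpha)$ depends only on coordinates in $J$. Let
$\chi\in M_{Y,\alpha}$ falsify $C$, and let $\gamma\in\cube Y$ agree
with $\chi$ on $J$. By (iii), some $\alpha'\in T_{Y'}$ agrees with
$\gamma$ on $Y\setminus J$. Put
\[ \chi'=\psi_{Y,\alpha}\circ\psi_{Y',\alpha'}\circ\chi. \]
This is a total autarky, hence a classical model of $E$. It has three
further properties.
\begin{itemize}
\item It falsifies $C$, since none of its factors makes a literal of
$C$ true.
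\item It belongs to $M_{Y,\alpha}$. It extends $\psi_{Y,\alpha}$, which
agrees with $\rho_Y$ on the control atoms outside $A_Y$. A control atom
in $A_Y$ gets its value from $\rho_{Y'}$ or from $\chi$, and both agree
with $\rho_Y$ there, the former by (\ref{agree}).
\item It extends $\gamma$. The first factor assigns no atom of $Y$. The
second assigns $Y\setminus J$ according to $\alpha'$, by (i), and
leaves $J\subseteq A_{Y'}$ to the third.
\end{itemize}
So $\gamma\in S_C(Y,\alpha)$, proving the claim.

{\bf (5)} Since $(Y,\alpha)$ is wide, $|J|\ge d$. All members of
$\bad_K$ contain $J$, so
\[ |\bad|\Big/\binom{|U|}{\kappa}
  \le L^{5\kappa}\Big(\frac{\kappa}{|U|}\Big)^{d}
  \le n^{40\delta\kappa}\,(2n^{\delta-1})^d
  \le n^{42\delta\kappa-d}. \]
As $42\delta\le\eps/4$, this gives (\ref{few}).
\end{Proof}

Combining the two cases, we obtain the main result.

\begin{Theorem}\label{main}
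For each $0<\eps<1$ there is a $k_0$ such that, for all sufficiently
large fourth powers $n$, the inconsistent theory $\Gamma_n$, which has
$n^{O(1)}$ clauses over a set $X$ of $n$ atoms, satisfies the
following.
\begin{enumerate}
\item It has a refutation of length $n^{O(1)}$ with a Tseitin extension
and, for each $1\le k\le n$, one of length $n^{k+O(1)}$ with a
$k$-tolerant extension.
\item Let $k_0\le k\le n^{\eps/200}$, and let $E$ be any extension of
$X$ such that $\Gamma_n\cup E$ has a refutation of length less than
$n^{(1-\eps)k}$. Then there is a set $\Delta$ of unit clauses over $X$,
with at most $k$ complementary pairs, such that fewer than
$(k\log n)^7$ atoms of $X$ are healthy in $\Delta\cup E$. In
particular, $E$ is not $k$-tolerant.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Point 1 is Fact~\ref{easy} and Theorem~\ref{upper}. For point 2, put
$r=(k\log n)^7$ and $\kappa=b\lfloor k/b\rfloor$. We choose $k_0$ so
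that $\kappa\ge\kappa_0$ and $\kappa\ge(1-\eps/4)k$.

Suppose that there is no such $\Delta$, and let $Y\subseteq U$ have
$\kappa$ elements. For each $\alpha\in\cube{X\setminus Y}$, at least
$r$ atoms of $X$ are healthy in $\Delta_\alpha\cup E$. By
Fact~\ref{dual}, a model of this theory restricts to a trace of $E$
which is contained in $\alpha$ and assigns at least $r$ atoms.
Lemma~\ref{free} gives a free $B_Y\subseteq X\setminus Y$ with
$|B_Y|\ge r$. Put $A_Y=X\setminus B_Y$.

If $|A_Y|\ge r$ for some $Y$, then $s\ge n^k$ by Lemma~\ref{large}.
Otherwise $|A_Y|<r\le n^{8\delta}/4$ for all $Y$, and Lemma~\ref{small}
gives
\[ s\ge\tfrac12n^{(1-\eps/2)\kappa}\ge\tfrac12n^{(1-3\eps/4)k}
   \ge n^{(1-\eps)k}. \]
Both contradict the assumption, so $\Delta$ exists. On its own it has
at least $n-k>r$ healthy atoms, so $E$ is not $k$-tolerant.
\end{Proof}

Taking $\eps=1/2$ and a constant $k>\max(k_0,2c)$ yields:

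\begin{Corollary}\label{poly}
Let $\eps=1/2$. For every $c$ there is a $k$ such that the following
holds for all large fourth powers $n$. If an extension $E$ gives
$\Gamma_n$ a refutation of length at most $n^c$, then $E$ and some set
of unit clauses over $X$, with at most $k$ complementary pairs, prove
both $x$ and $\ovr x$ for all but $O(\log^7n)$ atoms $x\in X$.
\end{Corollary}

Some healthy atoms must be allowed in these statements. For a single
set $Y$ of $j$ atoms, the clauses $C^\beta$ from the proof of
Theorem~\ref{upper} form an extension which does not mention $Y$, and
which gives $\Gamma_n$ a refutation of length $2^jn^{O(1)}$. With $k$
contradictions among unit clauses, at least $j-k$ atoms stay healthy.
So, for large $k$, the bound $(k\log n)^7$ cannot be lowered below the
order of $k\log n$. We do not claim that the power $7$ is optimal.

\section{A remark on digraphs}\label{graphs}
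The primary objects of \cite{WD} are digraphs, an edge $x\to y$ meaning
that $x$ denies $y$. The theory $\cthr(G)$ of a finite digraph $G$ has
a clause consisting of each vertex and its successors, and a clause
$\ovr x\,\ovr y$ for each edge $x\to y$. Restricting attention to such
theories changes neither bound.

A contingent statement $x$ is represented by a 2-cycle
$x\leftrightarrows x'$ with no other edges leaving it. Call a finite
digraph $G$ a \emph{commentary} on $X$ if it contains disjoint 2-cycles
of this kind for all $x\in X$, and $\cthr(G)$ is an extension of $X$.
Its other vertices are statements about $X$ and about each other, which
are consistent whatever the facts about $X$ may be. For a theory
$\Gamma$ over $X$, let $G+\Gamma$ add a vertex $v_C$ for each
$C\in\Gamma$. It has a loop, an edge to $x$ for each $x\in C$, and an
edge to $x'$ for each $\ovr x\in C$.

In an autarky of $\cthr(G+\Gamma)$, the vertices $x$ and $x'$ are both
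unassigned or have opposite values. No $v_C$ is true, so if one of its
successors is assigned, then one is true. The restriction to $G$ is
therefore an autarky of $\Gamma\cup\cthr(G)$. Conversely, each autarky
of $\Gamma\cup\cthr(G)$ extends to one of $\cthr(G+\Gamma)$, by making
$v_C$ false when $C$ has an assigned atom. The two theories thus have
the same paradoxical atoms in $X$.

Replacing each $x'$ by $\ovr x$ in all clauses of $\cthr(G)$ gives an
extension $E$ with the same traces. Substituting also $0$ for each
$v_C$ turns, by Fact~\ref{subst}, a refutation of $\cthr(G+\Gamma)$
into one of $\Gamma\cup E$ which is no longer. Theorem~\ref{main} now
gives:

\begin{Corollary}
Let $\eps,n,k$ be as in point 2 of Theorem~\ref{main}. If $G$ is a
commentary on $X$ and $\cthr(G+\Gamma_n)$ has a refutation shorter than
$n^{(1-\eps)k}$, then for some set $\Delta$ of unit clauses over $X$,
with at most $k$ complementary pairs, fewer than $(k\log n)^7$ vertices
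of $X$ are healthy in $G+\Delta$.
\end{Corollary}

When $G$ consists of the bare 2-cycles, the same $\Delta$ leaves at
least $n-k$ of them healthy, so the explosion is due to the commentary.
In the other direction, any extension $E$ becomes a commentary with the
same traces, by taking a 2-cycle for each atom and a looped vertex for
each clause. Each clause $C$ is recovered from its vertex in $O(|C|)$
lines. Hence the upper bound $n^{k+O(1)}$ is attained also by
$k$-tolerant commentaries.

\end{document}
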